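# A Short Convergence Proof for Anderson Accelerated Feasible Sequential Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Kiessling, Pas, Astudillo, Patrinos, and Swevers for Anderson Acceleration (AA($d$)) in Feasible Sequential Linear Programming (FSLP). The published proof rearranges the accelerated step into an affine combination and then estimates its weights. It is shown that this rearrangement is unnecessary. Each column of the Anderson update matrix is a difference of two values of a contraction, so the triangle inequality applies to the update as it stands. The same estimate is obtained for every memory depth. The proof also covers the case in which the algorithm clips variables that the trust-region does not restrict. Two analytical examples mark the limits of the statement.

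## 1. Introduction

Zero-order methods restore feasibility by re-evaluating the constraints of a nonlinear program while their derivatives stay frozen. They go back to Bock et al. (2007) and form the inner iterations of the Feasible Sequential Linear Programming (FSLP) algorithm of Kiessling et al. (2022). To save constraint evaluations, Kiessling et al. (2023) combined these iterations with the acceleration scheme of Anderson (1965) with memory $d$, denoted by AA($d$). Frey et al. (2026) later applied Anderson acceleration to a broader family of methods for nonlinear programming.

The main theoretical result of Kiessling et al. (2023, Theorem 2) bounds the error of a new AA($d$) iterate by the errors of the iterates in memory. Its proof takes the limit point from the convergence theorem of FSLP and derives a contraction estimate. Following Pollock and Schwartz (2020), it then rewrites the update as an affine combination by summation by parts, expands the limit point in the same weights, and bounds the first, intermediate, and last weights. The argument is elementary, but most of it is spent on this change of coefficients.

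In this paper, the change of coefficients is removed. Once the contraction estimate is known, the theorem follows from one displayed inequality. The contraction estimate is proven here as well, in a form that also supplies the limit point. Only three textbook facts are used: the mean value inequality, the Banach fixed point theorem, and the nonexpansiveness of the Euclidean projection onto a closed convex set.

Section 2 recalls the inner iterations of FSLP. Section 3 states the accelerated algorithm and proves the theorem. Section 4 contains the two examples, and Section 5 concludes.

## 2. Feasible Sequential Linear Programming

This section fixes the notation and recalls the subproblems and the regularity assumption of Kiessling et al. (2023).

### 2.1 Notation & Problem Formulation

Consider the nonlinear program

$$
\min_{w\in\mathbb R^{n_w}}\ c^\top w\quad\text{s.t.}\quad Cw+g(P_yw)=0,\quad Aw+b\le 0, \tag{1}
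$$

with feasible set $\mathcal F$. The function $g\colon\mathbb R^{n_y}\to\mathbb R^{n_g}$ is twice continuously differentiable, and $P_y$ selects the components of $w$ that enter $g$. The Jacobian of $w\mapsto g(P_yw)$ is written $J(w)$. The symbol $\Vert\cdot\Vert$ stands for the Euclidean norm and its induced matrix norm.

An outer iterate $\hat w\in\mathcal F$ is fixed throughout. For a radius $\Delta>0$, the trust-region $\mathcal R$ and the box $\mathcal B\subseteq\mathcal R$ are

$$
\mathcal R:=\{w\mid \Vert P_y(w-\hat w)\Vert_\infty\le\Delta\},\qquad
\mathcal B:=\{w\mid \Vert w-\hat w\Vert_\infty\le\Delta\}.
$$

The projection $\Pi$ onto $\mathcal B$ acts by componentwise clipping and satisfies $\Vert\Pi(u)-\Pi(v)\Vert\le\Vert u-v\Vert$.

### 2.2 Inner Iterations

The linearization error at a point $v$ is

$$
\delta(v):=g(P_yv)-g(P_y\hat w)-J(\hat w)(v-\hat w).
$$

It enters the parametric linear program $\mathrm{PLP}(v)$,

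$$
\begin{aligned}
\min_{w\in\mathcal R}\quad& c^\top w\\
\text{s.t.}\quad& Cw+g(P_y\hat w)+J(\hat w)(w-\hat w)+\delta(v)=0,\\
& Aw+b\le0,
\end{aligned} \tag{2}
$$

whose solution is written $w^*_{\mathrm{PLP}}(v)$. The constant $g(P_y\hat w)$ is missing from the subproblem as printed in Kiessling et al. (2023). Below, it matters only for the feasibility of the limit point.

The unaccelerated inner iterations start from $\bar w:=w^*_{\mathrm{PLP}}(\hat w)$ and repeat $w_{l+1}=w^*_{\mathrm{PLP}}(w_l)$. Their analysis rests on the following assumption, in which the subproblems concerned are understood to be uniquely solvable.

**Assumption 1 (Strong regularity).** There are $L_1,L_2,\bar\Delta>0$ such that

$$
\Vert w^*_{\mathrm{PLP}}(u)-w^*_{\mathrm{PLP}}(v)\Vert\le L_1\Vert\delta(u)-\delta(v)\Vert
$$

whenever $\Delta\le\bar\Delta$, $u,v\in\mathcal B$, and $\Vert\delta(u)\Vert,\Vert\delta(v)\Vert\le L_2\Delta$.

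Since $g$ is twice continuously differentiable, there is an $\tilde L>0$ with $\Vert J(w)-J(\hat w)\Vert\le\tilde L\Vert w-\hat w\Vert_\infty$ for $\Vert w-\hat w\Vert_\infty\le\bar\Delta$. Set $L:=L_1\tilde L$. Every sufficiently small radius satisfies

$$
\Delta\le\bar\Delta,\qquad \sqrt{n_w}\,\tilde L\Delta\le L_2,\qquad L\Delta<1. \tag{3}
$$

## 3. Anderson Acceleration

This section contains the simplified proof. Algorithm 1 restates the accelerated inner iterations. The stopping tests are left out, since they only truncate the sequence of iterates.

> **Algorithm 1: AA($d$)-Inner Iterations** (Kiessling et al., 2023)
>
> Start with $w_0=\hat w$, $w_1=\bar w$, and $r_1=w_1-w_0$. For $l=1,2,\dots$, with $m=\min\{l,d\}$:
>
> 1. Evaluate $r_{l+1}=w^*_{\mathrm{PLP}}(w_l)-w_l$.
> 2. Form $E_l$ with columns $w_j-w_{j-1}$ and $F_l$ with columns $r_{j+1}-r_j$, for $j=l,\dots,l-m+1$.
> 3. Choose a minimizer $\gamma_{l+1}\in\mathbb R^m$ of $\Vert r_{l+1}-F_l\gamma\Vert$.
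> 4. Update $w_{l+1}=\Pi\big(w_l+r_{l+1}-(E_l+F_l)\gamma_{l+1}\big)$.

Toth and Kelley (2015) prove local convergence of Anderson acceleration with bounded coefficients, and Evans et al. (2020) quantify the improvement of the rate. Both treat differentiable maps, whereas the solution map of a linear program need not be differentiable.

The ingredients of the proof below have the following origins. Writing the update in differences of function values is standard (Walker and Ni, 2011). For depth one, Quartz et al. (2026, Lemma 1) bound the Anderson correction by applying a Lipschitz condition to such a difference. Chen et al. (2026) treat a projected Anderson step as a perturbation of the plain step, controlled by a safeguard. The Lipschitz bound on $\delta$ is due to Kiessling et al. (2022).

It is convenient to place the clipping inside the fixed point operator and to define

$$
T(v):=w^*_{\mathrm{PLP}}(\Pi(v)),\qquad v\in\mathbb R^{n_w}.
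$$

Problem (2) depends on $v$ only through $P_yv$, and clipping a point of $\mathcal R$ leaves these components unchanged. Hence

$$
T(v)=w^*_{\mathrm{PLP}}(v)\qquad\text{for } v\in\mathcal R. \tag{4}
$$

**Lemma 1.** *Let Assumption 1 and (3) hold. Then $T$ is a contraction of $\mathbb R^{n_w}$ with constant $L\Delta$.*

*Proof.* The Jacobian of $\delta$ is $J(\cdot)-J(\hat w)$, so $\delta$ is $\tilde L\Delta$-Lipschitz on $\mathcal B$ by the mean value inequality. As $\delta(\hat w)=0$, this gives $\Vert\delta\Vert\le\tilde L\Delta\cdot\sqrt{n_w}\Delta\le L_2\Delta$ on $\mathcal B$. Assumption 1 therefore applies to $\Pi(u)$ and $\Pi(v)$ for all $u,v$, and

$$
\Vert T(u)-T(v)\Vert\le L_1\tilde L\Delta\,\Vert\Pi(u)-\Pi(v)\Vert\le L\Delta\,\Vert u-v\Vert.\qquad\square
$$

By the Banach fixed point theorem, $T$ has a unique fixed point $w^*$. All values of $T$ lie in $\mathcal R$, so (4) shows that $w^*$ is the limit of the unaccelerated inner iterations and solves $\mathrm{PLP}(w^*)$. Setting $w=v=w^*$ in the constraints of (2) gives $w^*\in\mathcal F$.

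The second assumption of Kiessling et al. (2023) concerns the least squares coefficients.

**Assumption 2 (Boundedness of $\gamma_l$).** For some $D>0$, every $\gamma_l$ computed by Algorithm 1 satisfies $\Vert\gamma_l\Vert_\infty\le D$.

**Theorem 1 (Convergence of AA($d$)).** *Let Assumptions 1 and 2 and (3) hold, and set $\bar D:=\max\{2D,\,1+D\}$. For every depth $d\geq 1$ and every $l\ge1$, with $m=\min\{l,d\}$,*

$$
\Vert w_{l+1}-\Pi(w^*)\Vert\le L\Delta\bar D\sum_{j=l-m}^{l}\Vert w_j-\Pi(w^*)\Vert. \tag{5}
$$

*In particular, if $w^*\in\mathcal B$, then*

$$
\Vert w_{l+1}-w^*\Vert\le L\Delta\bar D\sum_{j=l-m}^{l}\Vert w_j-w^*\Vert. \tag{6}
$$

*Proof.* Let $e_j:=\Vert w_j-\Pi(w^*)\Vert$. Since $T(\Pi(w^*))=T(w^*)=w^*$, Lemma 1 gives $\Vert T(w_j)-w^*\Vert\le L\Delta e_j$.

All iterates lie in $\mathcal R$, so $w_j+r_{j+1}=T(w_j)$ by (4). The columns of $E_l+F_l$ are thus the differences $T(w_j)-T(w_{j-1})$, of norm at most $L\Delta(e_j+e_{j-1})$. As $\Pi$ is nonexpansive,

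$$
e_{l+1}\le\Vert T(w_l)-w^*\Vert+\Vert(E_l+F_l)\gamma_{l+1}\Vert\le L\Delta\Big(e_l+D\sum_{j=l-m+1}^{l}(e_j+e_{j-1})\Big). \tag{7}
$$

In the parentheses, $e_l$ has coefficient $1+D$ and every other $e_j$ has coefficient at most $2D$. $\square$

**Remark 1 (Relation to the published statement).** Estimate (6) is Theorem 2 of Kiessling et al. (2023), with terms of negative index omitted for $l<d$. There, suitable $L$ and $\Delta$ are asserted to exist. Here they are explicit and independent of $d$ and $D$.

The inclusion $w^*\in\mathcal B$ is part of the setting of that paper, which treats $\mathcal B$ as the trust-region and uses the inclusion when it discards the projection. It holds automatically if $P_y$ selects all variables. Without it, (6) can fail, as Section 4.1 shows, while (5) remains true.

If step 4 projects onto $\mathcal R$ instead of $\mathcal B$, then (6) holds for every $P_y$. Since $w^*\in\mathcal R$, the same proof applies with $e_j:=\Vert w_j-w^*\Vert$.

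**Remark 2 (Decay of the errors).** In Kiessling et al. (2023), linear convergence refers to estimate (6). Geometric decay follows if $q:=L\Delta(1+2dD)<1$. Indeed, (7) gives $e_{l+1}\le q\max_{l-m\le j\le l}e_j$, and therefore

$$
e_l\le q^{(l-1)/(d+1)}\max\{e_0,e_1\}.
$$

This is clear for $l=0,1$, and the induction step is $q\cdot q^{(l-d-1)/(d+1)}=q^{l/(d+1)}$. Section 4.2 shows that the hypotheses of Theorem 1 alone do not force decay.

## 4. Analytical Examples

Two examples show that the qualifications in Remarks 1 and 2 come from the algorithm and not from the shorter proof. In both, $w=(x,z)$, $\hat w=0$, and $0<\Delta\le\frac12$, and there are no inequality constraints. The explicit PLP solutions show that Assumption 1 holds with $L_1=1$.

### 4.1 A fixed point outside the box

Let $d=1$ and $P_yw=x$, and minimize $-x$ subject to $z-2x-x^2=0$. Then

$$
w^*_{\mathrm{PLP}}(x,z)=(\Delta,\,2\Delta+x^2),\qquad w^*=(\Delta,\,2\Delta+\Delta^2)\notin\mathcal B.
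$$

Here $w_1=r_1=(\Delta,2\Delta)$ and $r_2=(0,\Delta^2)$, so $|\gamma_2|\le\Vert r_2\Vert/\Vert r_2-r_1\Vert\le\Delta$. It follows that

$$
w_2=\Pi\big(\Delta,\,2\Delta+(1-\gamma_2)\Delta^2\big)=(\Delta,\Delta).
$$

By induction, $E_l+F_l=0$ and $w_{l+1}=\Pi(w^*)=(\Delta,\Delta)$ for all $l\ge2$. Moreover, $\gamma_3=1+\Delta$. For $l\ge3$ one has $F_l=0$, and the minimum-norm choice is $\gamma_{l+1}=0$. Assumption 2 thus holds with $D=2$, which gives $\bar D=4$.

The distances of $w_1,w_2,w_3$ to $w^*$ are $\Delta^2$, $\Delta+\Delta^2$, and $\Delta+\Delta^2$. Estimate (6) at $l=2$ would therefore imply $1\le8L\Delta$. For any fixed $L$, this is false for small $\Delta$.

### 4.2 A cycle with bounded coefficients

Let $d=2$ and $P_y=I$, and minimize $-x$ subject to $z-x^2-z^2=0$. On $\mathcal B$, it holds that $T(x,z)=(\Delta,\,x^2+z^2)$. The first iterates are $w_j=(\Delta,z_j)$ with the distinct values

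$$
z_1=0,\qquad z_2=\frac{\Delta^2}{1+\Delta^2},\qquad z_3=\Delta^2(1+\Delta^2).
$$

Let $l\ge3$, and suppose that $w_{l-2},w_{l-1},w_l$ are these three points in some order. Consider the equations

$$
E_l\gamma=w_l-w_{l-2},\qquad F_l\gamma=r_{l+1}.
$$

Their first components vanish identically. Their second components form a $2\times2$ linear system with determinant

$$
(z_l-z_{l-1})(z_{l-1}-z_{l-2})(z_{l-2}-z_l)\neq0.
$$

Its solution is a minimizer in step 3, since the least squares residual is zero, and step 4 gives $w_{l+1}=w_{l-2}$. With this choice, the iterates cycle with period three. The coefficients take finitely many values, so Assumption 2 holds with a $D$ that depends on $\Delta$. The iterates fail to converge however small $\Delta$ is.

This example uses the non-uniqueness of the least squares solution, as does a divergence example of Lerman and Zhang (2026). For unprojected Anderson acceleration of general contractions, Quartz et al. (2026, Theorem 2) obtain divergence at every depth $d\ge2$ even with unique minimizers.

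## 5. Conclusion

This paper proved the convergence estimate for the AA($d$) inner iterations of FSLP by bounding the columns of the update matrix directly. No summation by parts, affine weights, or earlier convergence theorem for FSLP was needed, and the constant $\bar D$ was preserved. The argument also gave the correct form of the estimate when the fixed point lies outside the clipping box, together with an explicit condition for geometric decay of the errors.
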